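# On the Wilks phenomenon for constrained likelihood ratios: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A likelihood ratio test in a large Gaussian graphical model has to accommodate many nuisance parameters. Zhu, Shen and Pan placed a truncated $L_1$-constraint on them, and showed that the resulting statistic has a chi-square or normal null limit, according as the number of tested entries is fixed or grows. We give a short, self-contained proof of their theorem. Two deterministic inequalities reduce the statistic to the squared length of a projected score, and one fourth-moment bound supplies every probabilistic estimate. The proof needs no exponential inequality, union bound over models, partitioned information matrix or martingale limit theorem. It also works under weaker conditions on the dimension, the separation and the tuning parameter. One condition implicit in the original, automatic when the dimension grows or the model is fixed, is made explicit and shown to be indispensable.

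**Key words:** Gaussian graphical model, generalized Wilks phenomenon, Lindeberg replacement, oracle estimator, truncated $L_1$-constraint.

## 1 Introduction

Many questions about a network amount to testing whether a set of entries of a precision matrix vanishes. When the network is large, the remaining entries are usually regularized, and one must understand how this affects the null distribution of the test.

Likelihood ratios with a growing number of parameters were studied by Portnoy [7] for exponential families and by Andresen and Spokoiny [1] for profile likelihoods. The truncated $L_1$-function and its analysis through a degree of separation come from [9]. Zhu, Shen and Pan [13] built on that work to define the constrained maximum likelihood ratio test. Related tests exist for generalized linear models [10] and directed acyclic graphs [2].

This article concerns the main result of [13], its Theorem 1, on the Gaussian graphical model. The only proof we know is the original one, which rests on eight lemmas. It identifies the constrained estimates with the oracle estimates by summing exponential bounds over all false models. It then expands two score equations, compares their cubic terms through a partitioned information matrix, and verifies a martingale central limit theorem.

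We keep the reduction to the oracle estimates but obtain it differently. If a feasible matrix exchanges $j$ true indices for false ones, separation puts it at distance at least of order $\sqrt{jC_{\min}}$ from the truth. If its likelihood is at least that of the truth, the same distance is at most $\sqrt j$ times a noise level common to all models. The factor $\sqrt j$ cancels, so one inequality excludes every false model. The oracle likelihood ratio is then handled by completing a square, and one Lindeberg replacement gives both limits.

Several ingredients are borrowed. Splitting the score into its parts on and off the true support is familiar from [8], and global solutions of concave regularization problems are compared with the oracle in [12]. Our bounds on the log-determinant are of the self-concordance type [4]. Controlling a likelihood ratio through the gradient of its nonquadratic part is the idea of [1]. The replacement method is due to Lindeberg [3], and more general limit theorems for squared norms appear in [5, 11]. We prove everything we need from these sources.

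Section 2 states the theorem and a counterexample marking its scope. Section 3 deduces the theorem from four lemmas, which are proved in Section A. Section B verifies the counterexample and plays no part in the proof.

## 2 Constrained likelihood ratios

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma^0)$ vectors in $\mathbb R^p$, $p\ge2$, and let $\Omega^0=(\Sigma^0)^{-1}$. With $S=n^{-1}\sum_kX_kX_k^\top$, the log-likelihood is
$$L_n(\Omega)=\tfrac n2\{\log\det\Omega-\operatorname{tr}(\Omega S)\}.$$
Index sets consist of pairs $(i,j)$ with $i\le j$. For a symmetric matrix $M$, let $M_A$ be the symmetric matrix that retains the entries indexed by $A$ and is zero elsewhere.

We test $H_0:\Omega^0_B=0$ for a nonempty set $B$. Here $p$, $\Omega^0$ and $B$ may all vary with $n$. Call $\Omega=(\omega_e)\succ0$ *feasible* if
$$\sum_{e\notin B}\min(|\omega_e|/\tau,\,1)\le K. \tag{1}$$
Let $\widehat\Omega^{(1)}$ maximize $L_n$ over all feasible matrices, and let $\widehat\Omega^{(0)}$ maximize it over those with $\Omega_B=0$. The test statistic is
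$$\Lambda_n(B)=2\{L_n(\widehat\Omega^{(1)})-L_n(\widehat\Omega^{(0)})\}.$$

### 2.1 Asymptotic distribution of $\Lambda_n(B)$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and assume $H_0$ throughout. As in [13, Section 7], let $A^0=\{(i,j):i\le j,\ \omega^0_{ij}\ne0\}$. Put $b=|B|$ and $s=|A^0|+b$. Since $A^0$ contains the diagonal, $p\le s$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $\Omega^0$, and let $\kappa_0=\lambda_{\max}/\lambda_{\min}$.

Define
$$\Delta(\Omega)=(\Sigma^0)^{1/2}(\Omega-\Omega^0)(\Sigma^0)^{1/2},\qquad h(\Delta)=\operatorname{tr}\Delta-\log\det(I+\Delta).$$
Then $\|\Delta(\Omega)\|$ is the Fisher-norm distance between $\Omega^0$ and $\Omega$, and $h(\Delta(\Omega))$ is twice their Kullback–Leibler divergence.

Let $\bar\Omega_{A\cup B}$ minimize this divergence over positive definite matrices supported on $A\cup B$. Only sets $A$ that contain the diagonal and are disjoint from $B$ are considered. Let $\bar\lambda_{\min}$ and $\bar\lambda_{\max}$ be the smallest and largest eigenvalues of these matrices over $|A|\le|A^0|$. Set $\kappa_1=\bar\lambda_{\max}^2/\lambda_{\min}^2$ and
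$$C_{\min}=\min_{A\ne A^0,\ |A|=|A^0|}\ \min\left(\frac{\|\Delta(\bar\Omega_{A\cup B})\|^2}{|A^0\setminus A|},\,1\right)\in(0,1], \tag{2}$$
where an empty minimum equals 1. The assumptions of [13] are as follows.

**Assumption 1** (Degree of separation). For some constant $C_1>0$, $\ C_{\min}\ge C_1\kappa_1s\log p/n$.

**Assumption 2** (Dimension restriction). $\kappa_0s\log p/\sqrt n\to0$.

We also require $nC_{\min}\to\infty$. This follows from Assumption 1 when $p\to\infty$, and it is trivial when $\Omega^0$ is fixed. It is not displayed in the original statement, but it is used in the original proof: the bound (25) of [13] cannot tend to zero without it.

**Theorem 1** *(Null distribution of $\Lambda_n(B)$). Suppose that Assumptions 1–2 hold and $nC_{\min}\to\infty$. Take $K=|A^0|$ and any*
$$0<\tau\le\frac{\bar\lambda_{\min}\min(\sqrt{C_{\min}},C_{\min}^2)}{12K}.$$
*Then the following hold under $H_0$.*

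*(i) Wilks phenomenon: if $b$ is fixed, then $\Lambda_n(B)\xrightarrow{d}\chi^2_b$.*

*(ii) Generalized Wilks phenomenon: if $b\to\infty$, then $(2b)^{-1/2}(\Lambda_n(B)-b)\xrightarrow{d}N(0,1)$.*

*More generally, (i) and (ii) hold with $K=|A^0|$ whenever*
$$\frac{s^2}{n}\to0,\qquad\frac{\min(\kappa_0^2s,\,p^2)}{nC_{\min}}\to0,\qquad0<\tau\le\frac{\lambda_{\min}\sqrt{C_{\min}}}{12K}. \tag{3}$$

Thus $C_1$ may be arbitrarily small, and the factor $\kappa_0\log p$ may be removed from Assumption 2. In contrast, the theorem is false if the requirement $nC_{\min}\to\infty$ is dropped.

**Lemma 1** *(A counterexample). For every $C_1>0$ there is a sequence of models with $p=4$ and $b=1$ that satisfies $H_0$ and Assumptions 1–2, but for which (i) fails when $(K,\tau)$ is chosen as in the first part of Theorem 1.*

## 3 Appendix

Let $Z_k=(\Omega^0)^{1/2}X_k\sim N(0,I)$ and $W=I-n^{-1}\sum_kZ_kZ_k^\top$. For $\Delta=\Delta(\Omega)$,
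$$L_n(\Omega)-L_n(\Omega^0)=\tfrac n2\,\ell(\Delta),\qquad\ell(\Delta)=\langle W,\Delta\rangle-h(\Delta).$$
We set $\ell=-\infty$ unless $I+\Delta\succ0$. Applying the identity $x-\log(1+x)=x^2\int_0^1t(1+tx)^{-1}dt$ to the eigenvalues of $\Delta$ gives
$$h(\Delta)\ge\frac{\|\Delta\|^2}{2(1+\|\Delta\|)},\qquad\text{and}\qquad h(\Delta)\le\|\Delta\|^2\ \text{ if }\|\Delta\|\le\tfrac12. \tag{4}$$

Let $\mathcal G$ be the event $\{\|W\|\le1/10\}$. On $\mathcal G$, if $\ell(\Delta)\ge0$, then (4) yields $\|\Delta\|/(1+\|\Delta\|)\le1/5$. Using (4) again, we obtain on $\mathcal G$
$$\ell(\Delta)\ge0\quad\Longrightarrow\quad\|\Delta\|\le\tfrac14\ \text{ and }\ \|\Delta\|^2\le3\langle W,\Delta\rangle. \tag{5}$$
Since $\ell(0)=0$, compactness shows that all maxima in this section are attained on $\mathcal G$.

Call a random vector $\xi$ in a Euclidean space *regular* if, for every unit vector $u$, the variable $\langle u,\xi\rangle$ has mean 0, variance 1 and fourth moment at most 15. Standard Gaussian vectors are regular. The orthogonal projection of a regular vector onto a subspace is regular in that subspace. In dimension $q$, a regular vector has $\mathbb E\|\xi\|^2=q$ and, by the Cauchy–Schwarz inequality, $\mathbb E\|\xi\|^4\le15q^2$.

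**Lemma 2** *(Moments). If $y_k$ are independent and regular and $\sum_ka_k^2=1$, then $\sum_ka_ky_k$ is regular. The matrices $\xi_k=(I-Z_kZ_k^\top)/\sqrt2$ are regular in the space of symmetric matrices. Hence so is $\sqrt{n/2}\,W=n^{-1/2}\sum_k\xi_k$.*

The noise level is measured by
$$\eta=\lambda_{\max}\big(\|\Gamma_{A^0\cup B}\|+2m\big),\qquad\text{where }\ \Gamma=\Sigma^0-S,\quad m=\max_{i,j}|\Gamma_{ij}|.$$

**Lemma 3** *(Selection). Let $K=|A^0|$ and let $\tau$ be as in (3). Suppose that $\mathcal G$ occurs and $9\min(\eta,\|W\|)<\sqrt{C_{\min}}$. Then every feasible $\Omega$ with $L_n(\Omega)\ge L_n(\Omega^0)$ is supported on $A^0\cup B$.*

Let $V_0\subset V_1$ be the images under $\Delta(\cdot)$ of the symmetric matrices supported on $A^0$ and on $A^0\cup B$. These are linear spaces of dimensions $s-b$ and $s$. Let $w_0$ and $w_1$ be the orthogonal projections of $W$ onto them.

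**Lemma 4** *(Quadratic approximation). On $\mathcal G$, with $\varepsilon=13\|w_1\|^2$,*
$$\Big|\max_{V_1}\ell-\max_{V_0}\ell-\tfrac12\|w_1-w_0\|^2\Big|\le\varepsilon\|w_1-w_0\|+\tfrac12\varepsilon^2.$$

**Lemma 5** *(Chi-square approximation). Let $y_1,\dots,y_n$ be independent regular vectors in dimension $b\le n$, and let $Q=\|n^{-1/2}\sum_ky_k\|^2$. For each real $t$ there is a constant $c_t$, depending only on $t$, such that*
$$\big|\mathbb E\exp(\mathrm itQ/\sqrt b)-\mathbb E\exp(\mathrm it\chi_b^2/\sqrt b)\big|\le c_t\sqrt{b/n}.$$

**Proof of Theorem 1:** We first check that the hypotheses of the first part imply (3). Assumption 2 gives $s^2/n\to0$. Since $\bar\Omega_{A^0\cup B}=\Omega^0$, we have $\bar\lambda_{\min}\le\lambda_{\min}$, which gives the condition on $\tau$. We also have $\kappa_1\ge\kappa_0^2$, so the middle ratio in (3) is at most
$$\min\{1/(C_1\log p),\ p^2/(nC_{\min})\}.$$
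This tends to zero: use the first term when $p\ge(nC_{\min})^{1/4}$ and the second otherwise.

Now assume (3). By Lemma 2 and Markov's inequality,
$$\|W\|^2=O_p(p^2/n),\qquad\|w_1\|^2=O_p(s/n),\qquad\|w_1-w_0\|^2=O_p(b/n). \tag{6}$$
As $p\le s$, it follows that $\mathbb P(\mathcal G)\to1$.

Each entry of $\Gamma=(\Sigma^0)^{1/2}W(\Sigma^0)^{1/2}$ equals $\langle W,T\rangle$ for a fixed symmetric $T$ with $\|T\|\le1/\lambda_{\min}$. Lemma 2 therefore gives
$$\mathbb E\|\Gamma_{A^0\cup B}\|^2\le\frac{4s}{n\lambda_{\min}^2},\qquad\mathbb Em^4\le\sum_{i,j}\mathbb E\Gamma_{ij}^4\le\frac{60s^2}{n^2\lambda_{\min}^4}.$$
Thus $\eta^2=O_p(\kappa_0^2s/n)$. Together with (3) and (6), this shows that $\min(\eta,\|W\|)=o_p(\sqrt{C_{\min}})$.

Every positive definite matrix supported on $A^0\cup B$ is feasible, including $\Omega^0$. By Lemma 3, with probability tending to one,
$$\Lambda_n(B)=n\big(\max_{V_1}\ell-\max_{V_0}\ell\big).$$
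Put $Q=\frac n2\|w_1-w_0\|^2$. Lemma 4 and (6) yield
$$\Lambda_n(B)-Q=O_p\big(s\sqrt{b/n}+s^2/n\big)=o_p(\sqrt b).$$

Finally, apply Lemma 5 to the projections of the $\xi_k$ onto the $b$-dimensional space $V_1\cap V_0^\perp$. It shows that the characteristic functions of $(Q-b)/\sqrt b$ and $(\chi^2_b-b)/\sqrt b$ differ by $o(1)$ at each point. The latter variable has a fixed law in case (i) and converges to $N(0,2)$ in case (ii). The theorems of Lévy and Slutsky give both conclusions. ∎

## A Proofs of Lemmas 2–5

**Proof of Lemma 2:** The means and variances are immediate. For a unit vector $u$, independence gives
$$\mathbb E\Big\langle u,\sum_ka_ky_k\Big\rangle^4\le15\sum_ka_k^4+3\sum_{k\ne l}a_k^2a_l^2\le15.$$
Next let $T$ be symmetric with $\|T\|=1$ and eigenvalues $t_1,\dots,t_p$. By rotation invariance, $\langle T,\xi_k\rangle$ has the law of $\sum_it_i(1-g_i^2)/\sqrt2$, with $g_i$ independent standard normal variables. Each $(1-g_i^2)/\sqrt2$ has mean 0, variance 1 and fourth moment 15, so the first assertion applies. ∎

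**Proof of Lemma 3:** Suppose that such an $\Omega$ has $\omega_e\ne0$ for some $e\notin A^0\cup B$. Write $\Delta=\Delta(\Omega)$, $d=\|\Delta\|$ and $C=C_{\min}$. By (5), $d\le1/4$.

The index $e$ contributes a positive amount to (1). Hence at most $K-1$ other indices outside $B$ carry entries of modulus at least $\tau$. Choose a set $A$ of size $K$, disjoint from $B$, that contains these indices and $e$. Then
$$j=|A\setminus A^0|=|A^0\setminus A|\ge1.$$
All entries of $R=\Omega-\Omega_{A\cup B}$ have modulus below $\tau$. By (1), the sum $\|R\|_1$ of their moduli satisfies
$$\|R\|\le\|R\|_1\le2K\tau\le\lambda_{\min}\sqrt C/6. \tag{7}$$

*Lower bound on $d$.* Let $\Delta'=\Delta(\Omega_{A\cup B})$. By (7), $\|\Delta'\|\le d+\sqrt C/6<1/2$. So $\Omega_{A\cup B}$ is positive definite, and in particular $A$ contains the diagonal. For $\bar\Delta=\Delta(\bar\Omega_{A\cup B})$, minimality and (4) give
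$$\frac{\|\bar\Delta\|^2}{2(1+\|\bar\Delta\|)}\le h(\bar\Delta)\le h(\Delta')\le\|\Delta'\|^2<\frac14.$$
This forces $\|\bar\Delta\|\le1$, and hence $\|\bar\Delta\|\le2\|\Delta'\|$. By (2), $\sqrt{jC}\le\|\bar\Delta\|\le2d+\sqrt C/3$, so
$$\sqrt{jC}\le3d. \tag{8}$$

*Upper bound on $d$.* We have $\langle W,\Delta\rangle=\langle\Gamma,\Omega-\Omega^0\rangle$ and $\|\Omega-\Omega^0\|\le\lambda_{\max}d$. Split the inner product into three parts: the entries in $A^0\cup B$, the at most $2j$ matrix entries in $A\setminus A^0$, and the rest, where $\Omega-\Omega^0$ agrees with $R$. By (7) and (8), $\|R\|_1\le\lambda_{\max}d/2$. Therefore
$$\langle W,\Delta\rangle\le\lambda_{\max}d\,\big(\|\Gamma_{A^0\cup B}\|+m\sqrt{2j}+m/2\big)\le\sqrt j\,\eta d.$$
Also $\langle W,\Delta\rangle\le\|W\|d$. Hence (5) gives $d\le3\sqrt j\min(\eta,\|W\|)$.

Combining this with (8) and cancelling $\sqrt j$ yields $\sqrt C\le9\min(\eta,\|W\|)$, contrary to the hypothesis. ∎

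**Proof of Lemma 4:** Let $\widehat\Delta_k$ maximize $\ell$ on $V_k$, for $k=0,1$. By (5), the points $\widehat\Delta_0$ and $\widehat\Delta_1$ lie in the ball of radius $\rho=3\|w_1\|\le0.3$ about the origin. So do $w_0$ and $w_1$.

The function $r(\Delta)=\frac12\|\Delta\|^2-h(\Delta)$ has gradient $\Delta^2(I+\Delta)^{-1}$. On this ball the gradient has norm at most $\rho^2/(1-\rho)\le\varepsilon$, so $r$ is $\varepsilon$-Lipschitz there. Completing the square gives, for $\Delta\in V_k$,
$$\ell(\Delta)=\tfrac12\|w_k\|^2-\tfrac12\|\Delta-w_k\|^2+r(\Delta).$$
Consequently
$$0\le\ell(\widehat\Delta_k)-\ell(w_k)\le\max_{x\ge0}\big(\varepsilon x-\tfrac12x^2\big)=\tfrac12\varepsilon^2.$$
By Pythagoras' theorem,
$$\ell(w_1)-\ell(w_0)=\tfrac12\|w_1-w_0\|^2+r(w_1)-r(w_0).$$
Since $|r(w_1)-r(w_0)|\le\varepsilon\|w_1-w_0\|$, the lemma follows. ∎

**Proof of Lemma 5:** Replace the $y_k$ one at a time by independent standard Gaussian vectors. After $n$ steps, $Q$ has become a $\chi_b^2$ variable.

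At a given step, let $x$ be $n^{-1/2}$ times the sum of the other $n-1$ vectors, and let $y$ be either the outgoing or the incoming vector. Then $y$ is regular and independent of $x$, and $\mathbb E\|x\|^4\le15b^2$ by Lemma 2. Write
$$\frac{\|x+y/\sqrt n\|^2}{\sqrt b}=\frac{\|x\|^2}{\sqrt b}+\alpha+\beta,\qquad\alpha=\frac{2\langle x,y\rangle}{\sqrt{nb}},\quad\beta=\frac{\|y\|^2}{n\sqrt b}.$$
Regularity gives $\mathbb E\alpha^4\le3600/n^2$ and $\mathbb E\beta^2\le15b/n^2$. Expanding first in $\beta$ and then in $\alpha$,
$$e^{\mathrm it(\alpha+\beta)}=1+\mathrm it(\alpha+\beta)-\tfrac12t^2\alpha^2+O\big(|\alpha|^3+|\alpha|\beta+\beta^2\big),$$
with a constant depending only on $t$.

Given $x$, the expectations of $\alpha$, $\beta$ and $\alpha^2$ are the same for both choices of $y$. By Hölder's inequality, one step therefore changes the characteristic function by
$$O\big(n^{-3/2}+b^{1/2}n^{-3/2}+bn^{-2}\big)=O\big(b^{1/2}n^{-3/2}\big).$$
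Summing over the $n$ steps proves the lemma. ∎

## B Details of the counterexample

**Proof of Lemma 1:** Abbreviate $(i,j)$ to $ij$ and take $B=\{13\}$. Let $\Omega^0$ have unit diagonal, $\omega^0_{12}=1/2$, $\omega^0_{23}=a/\sqrt n$ with $a>0$, and no other nonzero entries above the diagonal. Then $K=6$ and Assumption 2 holds.

Every competing set in (2) omits 12 or 23, so $C_{\min}\ge a^2/(4n)$ for large $n$. Exchanging 23 for 14 shows that $C_{\min}=O(1/n)$, whence $\tau=O(n^{-2})$. Each $\bar\Omega_{A\cup B}$ has divergence at most that of the identity matrix. By (4), $\kappa_1$ is therefore eventually bounded by a constant free of $a$. Thus Assumption 1 holds for large $n$ once $a$ is large enough.

By (5), both constrained maximizers are within $O_p(n^{-1/2})$ of $\Omega^0$. With probability tending to one, the diagonal and the entry 12 then use five units of (1), so at most one of the entries 23, 14, 24, 34 has modulus at least $\tau$. Deleting those below $\tau$ changes $L_n$ by $o_p(1)$. Up to $o_p(1)$, each constrained maximum is thus the best of four models, one for each of these entries.

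In each of these models the maximizer is within $O_p(n^{-1/2})$ of $\Omega^0$, where the remainder $nr(\Delta)$ is $o_p(1)$. Apart from a common term, twice the maximized log-likelihoods therefore converge jointly to squared lengths of projections of one Gaussian vector. This is the usual fixed-dimensional local limit (see, for example, [6]). The vector has identity covariance, and its mean has length $\mu>0$ and points in direction 23.

The inner product of directions $ij$ and $kl$ is proportional to $\sigma_{ik}\sigma_{jl}+\sigma_{il}\sigma_{jk}$, where $(\sigma_{ij})=\lim\Sigma^0$. Hence the groups $\{11,22,33,44,12\}$, $\{13,23\}$ and $\{14,24,34\}$ are mutually orthogonal, and directions 13 and 23 have cosine $-1/2$. It follows that
$$\Lambda_n(B)\xrightarrow{d}U^2+\max(V^2,M)-\max(Y^2,M).$$
Here $U\sim N(-\mu/2,1)$ and $Y\sim N(\mu,1)$ are the coordinates along 13 and 23, and $V\sim N(\sqrt3\mu/2,1)$ is the coordinate orthogonal to 13 in their plane. The variable $M>0$ is the largest squared coordinate along 14, 24 and 34, and it is independent of $(U,V,Y)$.

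The limit has mean
$$1+\mathbb E(M-V^2)_+-\mathbb E(M-Y^2)_+.$$
This exceeds 1, because $\mathbb P(V^2\le x)>\mathbb P(Y^2\le x)$ for every $x>0$. So the limit is not $\chi_1^2$. ∎
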